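# A short proof of the calibration criterion for robust classification with a reject option

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of [1] describes the margin-based losses that are pseudo-uniformly calibrated for the adversarial reject option loss over generalized linear models. As printed, it is false at the two class probabilities where rejection ties with prediction: no loss satisfies its conditions, although calibrated losses exist. We correct the condition at these two values and give a short, self-contained proof of the resulting characterization. The hypotheses, and the inequalities at all other class probabilities, are those of [1]. We also prove directly that quasi-concave even losses are never calibrated, without assuming continuity.

## 1 Introduction and Motivation

A classifier used for high-risk decisions should resist small perturbations of its input and should be able to abstain. The loss that expresses both requirements is discontinuous, so training uses a surrogate. Calibration asks whether a nearly minimal conditional surrogate risk forces a nearly minimal conditional target risk [8].

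Without rejection, adversarial calibration was studied for linear models in [4] and for generalized linear models in [2, 3]. The reject option [6] was added for linear models in [9]. The paper [1] treats generalized linear models with rejection. It states a characterization of pseudo-uniform calibration (its Theorem 2.7) and deduces that continuous quasi-concave even losses are not calibrated (its Theorem 2.10).

The argument in [1] is the only one we know for this characterization. It tabulates the excess target risk in six cases and orders the entries in five regimes of the class probability $\eta$. It then analyzes the calibration function between consecutive entries and converts the resulting constraints into sets of scores. Two steps need repair. The entries $\eta-c$ and $1-\eta-c$, where $c$ is the rejection cost, are treated as positive on all of $[c,1-c]$, although each vanishes at an endpoint. Also, the passage from each fixed $\eta$ to a bound uniform in $\eta$ is asserted without argument.

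The first problem makes the printed equivalence false (Proposition 2.6), so we prove it with the necessary change at $\eta\in\{c,1-c\}$. Our proof needs no table of excess risks, no ordering and no calibration function. A classifier is optimal at a point exactly when all its perturbed scores give the same optimal decision, and this identifies the scores a surrogate must avoid. Uniformity then follows from continuity and compactness. That last device is standard in multiclass classification [10, 11], and the form of the criterion is familiar from finite loss matrices [7]. Every step is proved in the appendix.

## 2 Problem setup and results

### 2.1 Problem setup

Let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^d$, with labels $y\in\{-1,1\}$. Fix $c\in(0,\frac12)$, a threshold $\rho\ge0$ and a budget $\gamma>0$. The adversarial reject option loss is

$$
\ell_\rho^\gamma(f,x,y)=\sup_{\|x'-x\|\le\gamma}\psi(yf(x')),\qquad \psi(t)=(1-c)\mathbb 1_{t<-\rho}+c\,\mathbb 1_{t\le\rho}.
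$$

As in formula (13) of [1], $x'$ ranges over the full ball in $\mathbb R^d$. For $g:\mathbb R\to\mathbb R$ and $G>0$, the hypothesis set is

$$
\mathcal H_g=\{x\mapsto g(w\cdot x)+b:\ \|w\|=1,\ |b|\le G\}.
$$

Following [1] (see also [3]), put

$$
\underline m=\max_{|s|\le1}\big(g(s)-g(s-\gamma)\big),\qquad \overline m=\min_{|s|\le1}\big(g(s)-g(s+\gamma)\big).
$$

We work under the hypotheses of [1, Theorem 2.7].

**Assumption (H).** The function $g$ is continuous and non-decreasing, and

$$
g(1+\gamma)<G-\rho,\qquad g(-1-\gamma)>\rho-G,\qquad \rho\ge\tfrac12(\underline m-\overline m).
$$

A *pair* is an element $(f,x)\in\mathcal H_g\times\mathcal X$, and its *score* is $f(x)$. The scores fill the interval

$$
I=[a_0,a_1],\qquad a_0=g(-1)-G,\quad a_1=g(1)+G.
$$

For a loss $\ell$ and $\eta\in[0,1]$, the conditional risk and its two infima are

$$
C_\ell(f,x,\eta)=\eta\,\ell(f,x,1)+(1-\eta)\,\ell(f,x,-1),
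$$

$$
C^\star_\ell(x,\eta)=\inf_{f\in\mathcal H_g}C_\ell(f,x,\eta),\qquad C^\star_\ell(\eta)=\inf_{x\in\mathcal X}C^\star_\ell(x,\eta).
$$

A pair is *optimal at $\eta$* if $C_{\ell_\rho^\gamma}(f,x,\eta)=C^\star_{\ell_\rho^\gamma}(\eta)$.

**Definition 2.1** (Calibration [4, 8]). *A loss $\ell$ is pseudo-uniformly calibrated if for every $\epsilon>0$ there is $\delta>0$ such that, for all pairs and all $\eta\in[0,1]$,*

$$
C_\ell(f,x,\eta)-C^\star_\ell(\eta)<\delta\ \Longrightarrow\ C_{\ell_\rho^\gamma}(f,x,\eta)-C^\star_{\ell_\rho^\gamma}(\eta)<\epsilon.
$$

*It is uniformly calibrated if this holds with $C^\star(x,\eta)$ in place of $C^\star(\eta)$ on both sides.*

We call the two differences the *surrogate excess* and the *target excess*. A margin-based loss has the form $\phi(yf(x))$, where $\phi:\mathbb R\to[0,\infty)$ is arbitrary. Its conditional risk at the score $\alpha$ is

$$
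\tilde C_\phi(\alpha,\eta)=\eta\,\phi(\alpha)+(1-\eta)\,\phi(-\alpha).
$$

### 2.2 Results

Consider the three sets of scores

$$
S_-=[a_0,\ \overline m-\rho),\qquad S_0=[\underline m-\rho,\ \overline m+\rho],\qquad S_+=(\underline m+\rho,\ a_1].
$$

They correspond to negative prediction, rejection and positive prediction, whose costs are $r_-=\eta$, $r_0=c$ and $r_+=1-\eta$. Let $S(\eta)$ be the union of those $S_j$ for which $r_j$ equals Chow's risk [6],

$$
r(\eta)=\min(\eta,c,1-\eta).
$$

**Lemma 2.2.** *Assume (H), and let $\eta\in[0,1]$.*

1. *For every $x\in\mathcal X$, we have $C^\star_{\ell_\rho^\gamma}(x,\eta)=C^\star_{\ell_\rho^\gamma}(\eta)=r(\eta)$.*
2. *A score $\alpha\in I$ belongs to $S(\eta)$ if and only if every pair with score $\alpha$ is optimal at $\eta$.*

Since $C^\star_\ell(\eta)\le C^\star_\ell(x,\eta)$ for any loss $\ell$, part 1 also shows that uniform calibration implies pseudo-uniform calibration, which is Lemma 2.6 of [1].

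**Theorem 2.3** (Characterization). *Assume (H). A margin-based loss $\phi$ is pseudo-uniformly calibrated if and only if*

$$
\inf_{\alpha\in I\setminus S(\eta)}\tilde C_\phi(\alpha,\eta)>\inf_{\alpha\in I}\tilde C_\phi(\alpha,\eta)\qquad\text{for every }\eta\in[0,1].\tag{1}
$$

Explicitly, the first infimum runs over the following sets.

| Class probability | Optimal decisions | $I\setminus S(\eta)$ |
|---|---|---|
| $\eta<c$ | negative | $[\overline m-\rho,\ a_1]$ |
| $c<\eta<1-c$ | reject | $[a_0,\ \underline m-\rho)\cup(\overline m+\rho,\ a_1]$ |
| $\eta>1-c$ | positive | $[a_0,\ \underline m+\rho]$ |
| $\eta=c$ | negative or reject | $[\overline m-\rho,\ \underline m-\rho)\cup(\overline m+\rho,\ a_1]$ |
| $\eta=1-c$ | reject or positive | $[a_0,\ \underline m-\rho)\cup(\overline m+\rho,\ \underline m+\rho]$ |

The first three rows give the three inequalities of [1, Theorem 2.7]. That statement also uses the set in the second row at $\eta=c$ and $\eta=1-c$. This is the only difference between the two theorems.

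**Corollary 2.4** (ReLU models). *Let $g(s)=\max(s,0)$, $\rho>\gamma$ and $G>1+\gamma+\rho$. Put $\gamma_1=\min(\gamma,1)$. Then $\phi$ is pseudo-uniformly calibrated if and only if (1) holds with $I=[-G,G+1]$ and*

$$
S_-=[-G,\ -\rho-\gamma),\qquad S_0=[\gamma_1-\rho,\ \rho-\gamma],\qquad S_+=(\rho+\gamma_1,\ G+1].
$$

A loss $\phi$ is *quasi-concave even* [4] when $\alpha\mapsto\phi(\alpha)+\phi(-\alpha)$ is quasi-concave. Theorem 2.10 of [1] is correct as stated, and its continuity assumption on $\phi$ can be removed.

**Theorem 2.5.** *Assume (H). A quasi-concave even margin-based loss is neither uniformly nor pseudo-uniformly calibrated.*

The last result shows that the printed condition at the two ties must be changed, and that deleting it is not enough.

**Proposition 2.6.**

1. *Under (H), no margin-based loss satisfies the conditions printed in [1, Theorem 2.7].*
2. *In the setting of Corollary 2.4, there is a continuous non-increasing loss that is both uniformly and pseudo-uniformly calibrated, with $\delta=\epsilon$.*
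3. *In the same setting, there is a loss that satisfies the inequality in (1) for all $\eta\notin\{c,1-c\}$ and is not pseudo-uniformly calibrated.*

## 3 Conclusion

A margin-based loss is pseudo-uniformly calibrated exactly when, at each $\eta$, its near-minimizers give an optimal decision that survives every perturbation. At a tie, both optimal decisions must be allowed. With this correction, the criterion of [1] has a short proof, and for ReLU models an explicit piecewise linear loss satisfies it. These results concern calibration only. Consistency in the adversarial setting requires further assumptions [2].

## A Appendix

Sections A.1–A.3 contain the whole proof of the characterization. Sections A.4–A.6 prove the remaining statements.

### A.1 Preliminary Notation and Assumptions

Assume (H). Divide the real line into the three *cells*

$$
D_-=(-\infty,-\rho),\qquad D_0=[-\rho,\rho],\qquad D_+=(\rho,\infty).
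$$

An interval that meets two cells meets $D_0$. For $s\in[-1,1]$ and any $b\in\mathbb R$, let

$$
J(s,b)=[g(s-\gamma)+b,\ g(s+\gamma)+b].
$$

For a pair with $w\cdot x=s$ and bias $b$, this is the set of perturbed scores $\{f(x'):\|x'-x\|\le\gamma\}$. Every $(s,b)\in[-1,1]\times[-G,G]$ comes from a pair.

We use two facts. First, with $\alpha=g(s)+b$, the definitions of $\underline m$ and $\overline m$ give

$$
\alpha\in J(s,b)\subseteq K(\alpha):=[\alpha-\underline m,\ \alpha-\overline m].\tag{2}
$$

Second, (H) gives $|g|<G-\rho$ on $[-1-\gamma,1+\gamma]$, so

$$
J(s,b)\subseteq D_+\ \text{ if } b\ge G,\qquad J(s,b)\subseteq D_-\ \text{ if } b\le-G.\tag{3}
$$

In particular, $D_0\subseteq I$, and *whenever $J(s,b)$ meets $D_0$, the constraint $|b|\le G$ holds automatically*. The sets of Section 2.2 are

$$
S_j=\{\alpha\in I:\ K(\alpha)\subseteq D_j\},\qquad j\in\{-,0,+\}.
$$

### A.2 Proof of Lemma 2.2

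*Part 1.* The vector $(\psi(t),\psi(-t))$ equals $(1,0)$ on $D_-$, $(c,c)$ on $D_0$ and $(0,1)$ on $D_+$. So a pair whose interval $J$ lies in $D_j$ has target risk $r_j$.

If $J$ meets both $D_0$ and $D_+$, the risk is at least $\eta c+1-\eta$. This exceeds $c$ when $\eta<1$ and exceeds $1-\eta$ when $\eta=1$, so it exceeds $r(\eta)$. The case of $D_0$ and $D_-$ is symmetric. Thus

$$
C_{\ell_\rho^\gamma}(f,x,\eta)\ge r(\eta),\ \text{ with equality exactly when } J\subseteq D_j \text{ for some } j \text{ with } r_j=r(\eta).\tag{4}
$$

For any $x$ and $w$, the bias can be chosen to put $J$ inside any given cell. For $D_\pm$, take $b=\pm G$. For $D_0$, choose $b$ so that $g(w\cdot x)+b\in S_0$, which is nonempty because $2\rho\ge\underline m-\overline m$. Then $J\subseteq D_0$ by (2), and $|b|<G$ by (3). Hence $r(\eta)$ is attained at every $x$.

*Part 2.* If $\alpha\in S(\eta)$, every pair with score $\alpha$ is optimal by (2) and (4).

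Conversely, suppose every pair with score $\alpha\in I$ is optimal. By (4), the cell $D_j$ containing $\alpha$ has $r_j=r(\eta)$. Suppose an endpoint $\beta$ of $K(\alpha)$ lies outside $D_j$. Take $s\in[-1,1]$ attaining the corresponding extremum, $\underline m$ or $\overline m$, and set $b=\alpha-g(s)$. Then $J(s,b)$ contains both $\alpha$ and $\beta$, so it meets two cells. By (3), $|b|<G$. By (4), we have found a non-optimal pair with score $\alpha$, a contradiction. Therefore $K(\alpha)\subseteq D_j$, and $\alpha\in S(\eta)$. $\square$

### A.3 Proof of Theorem 2.3

For nonempty $T\subseteq I$, write $F_T(\eta)=\inf_{\alpha\in T}\tilde C_\phi(\alpha,\eta)$.

**Lemma A.1.** *The function $F_T$ is continuous on $[0,1]$.*

*Proof.* As an infimum of nonnegative affine functions, $F_T$ is finite, concave and upper semicontinuous. Concavity gives continuity on $(0,1)$. It also gives $F_T(\eta)\ge(1-\eta)F_T(0)+\eta F_T(1)$, hence lower semicontinuity at $0$ and $1$. $\square$

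*Proof of Theorem 2.3.* Sort the pairs into finitely many nonempty classes according to the vector

$$
\big(\ell_\rho^\gamma(f,x,1),\ \ell_\rho^\gamma(f,x,-1)\big)\in\{0,c,1\}^2.
$$

Let $T_k$ be the set of scores in class $k$; these sets may overlap. All pairs in class $k$ have the same target excess $e_k(\eta)$, which is an affine function minus $r(\eta)$. The infimum of their surrogate excesses is $d_k(\eta)=F_{T_k}(\eta)-F_I(\eta)$. Both $e_k$ and $d_k$ are continuous on $[0,1]$.

By Lemma 2.2, $I\setminus S(\eta)$ is the union of the finitely many $T_k$ with $e_k(\eta)>0$. So (1) says that, for all $k$ and $\eta$,

$$
e_k(\eta)>0\ \Longrightarrow\ d_k(\eta)>0.\tag{5}
$$

By contraposition, pseudo-uniform calibration says that for every $\epsilon>0$ there is $\delta>0$ such that, for all $k$ and $\eta$,

$$
e_k(\eta)\ge\epsilon\ \Longrightarrow\ d_k(\eta)\ge\delta.\tag{6}
$$

Taking $\epsilon=e_k(\eta)$ shows that (6) implies (5). Conversely, under (5), each $d_k$ is continuous and positive on the compact set $\{\eta:e_k(\eta)\ge\epsilon\}$, so it is bounded below there by some $\delta_k>0$. Then (6) holds with $\delta=\min_k\delta_k$. $\square$

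### A.4 Proof of Corollary 2.4

The ReLU function is convex, so both extrema are attained at $s=1$. This gives $\underline m=\gamma_1$ and $\overline m=-\gamma$. Assumption (H) follows from $\rho>\gamma$ and $G>1+\gamma+\rho$, and Theorem 2.3 applies. $\square$

### A.5 Proof of Theorem 2.5

We apply the endpoint observation of [1] directly to Definition 2.1. Being quasi-concave, $\tilde C_\phi(\cdot,\frac12)$ attains its minimum over $I$ at an endpoint. That endpoint is the score of a pair with $b=\pm G$, whose surrogate excess at $\eta=\frac12$ is therefore zero in both versions of the definition. By (3), the target risk of this pair is $\frac12$. By Lemma 2.2, its target excess is $\frac12-c>0$ in both versions. So no $\delta$ works for $\epsilon=\frac12-c$. $\square$

### A.6 A calibrated surrogate loss and proof of Proposition 2.6

*Part 1.* For $\eta>1-c$, the printed conditions require $F_{I\setminus S_+}(\eta)>F_I(\eta)$. This forces $S_+\ne\emptyset$ and $F_{S_+}(\eta)=F_I(\eta)$. By Lemma A.1, the equality also holds at $\eta=1-c$. Since $S_+\subseteq I\setminus S_0$, we obtain

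$$
F_{I\setminus S_0}(1-c)=F_I(1-c).
$$

The printed rejection condition requires a strict inequality here, so the conditions are incompatible.

*Part 2.* Put $\tau=G-1>\rho+\gamma$. Let $\phi_0$ interpolate linearly between the points

$$
(\gamma-\rho,\ 1),\qquad(0,\ c),\qquad(\rho+\gamma,\ c),\qquad(\tau,\ 0),
$$

and be constant to the left of the first and to the right of the last. This is a variant of the shifted double ramp proposed as a candidate in [9].

We have $\phi_0(t)\ge\psi(t-\gamma)$ for all $t$. Every $f\in\mathcal H_g$ is $1$-Lipschitz and $\psi$ is non-increasing, so

$$
\psi(yf(x))\le\ell_\rho^\gamma(f,x,y)\le\psi(yf(x)-\gamma)\le\phi_0(yf(x)).\tag{7}
$$

The first inequality shows that both target infima are at least $r(\eta)$. Since $0\le g(w\cdot x)\le1$, the scores $-\tau$, $0$ and $\tau$ are available at every $x$. Their surrogate risks are $\eta$, $c$ and $1-\eta$, so both surrogate infima are at most $r(\eta)$. Together with (7), this bounds the target excess by the surrogate excess in both versions of Definition 2.1. Hence $\delta=\epsilon$ works.

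This example covers the parameters used in the illustrations of [1], namely $c=0.4$, $\rho=0.3$, $\gamma=0.04$ and $G=4$. It remains calibrated if perturbations are confined to $\mathcal X$, because (7) still holds.

*Part 3.* Let $\phi_1$ interpolate linearly between $(-\tau,1)$, $(0,c)$ and $(\tau,0)$, and be constant on each side of $[-\tau,\tau]$. This is a rescaled and truncated form of the hinge loss of [5]. The function $\tilde C_{\phi_1}(\cdot,\eta)$ interpolates the values $\eta$, $c$, $1-\eta$ at $-\tau$, $0$, $\tau$. Its set of minimizers in $I$ is

$$
[-G,-\tau]\ \text{ if }\eta<c,\qquad\{0\}\ \text{ if }c<\eta<1-c,\qquad[\tau,G+1]\ \text{ if }\eta>1-c.
$$

In each case this set misses the compact closure of $I\setminus S(\eta)$, so the inequality in (1) holds by continuity. At $\eta=1-c$, every point of $[0,\tau]$ is a minimizer, including $\rho\notin S_0\cup S_+$. Thus (1) fails, and $\phi_1$ is not pseudo-uniformly calibrated. $\square$
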